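# Balanced Allocations in Batches on Bounded-Degree Graphs: The Cost of Batching Is Not Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

In graphical allocation, $n$ bins are the vertices of a $d$-regular graph, and each ball samples an edge and joins its lighter endpoint. We study this process when balls arrive in batches of size $b$ and loads are refreshed only between batches. Without a graph constraint, batching adds $O(b/n+\log n)$ to the gap between the maximum and the average load. We ask whether, on a sparse graph, the errors of successive batches can stack up, and we show that they do.

1. On every regular graph of constant degree $d\ge2$, and for every $b\ge n\log n$, the gap is $\Omega(\frac bn\log\log n)$ with probability $1-o(1)$ after almost every batch of a sufficiently long run. This disproves the $O(\frac bn+\log n)$ bound for bounded-degree expanders stated by Los and Sauerwald (SPAA 2022).
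2. If the second normalized eigenvalue is at most $\lambda\in[1/n,1)$, then for every $b\ge n$ the gap is $O\big(\frac bn\cdot\frac{\log n}{\log(1/\lambda)}+\log n\big)$ with high probability.
3. This upper bound is tight in the worst case. On Ramanujan graphs with girth $\Omega(\log_d n)$ and $5\le d\le n^{o(1)}$, and for $b\ge n\log^2n$, the gap reaches $\Theta(\frac bn\log_d n)$. It suffices to choose adversarially either the tie-breaking order or $O(\log n)$ initial balls per bin.

The lower bounds come from viewing the process as a random perturbation of a chip-firing game.

## 1 Introduction

**Motivation.** The Two-Choice process places each ball in the lighter of two random bins. Its *gap*, the maximum load minus the average load, is $\log_2\log n+O(1)$ with high probability (w.h.p., meaning probability $1-n^{-\Omega(1)}$), however many balls are allocated [1, 5]. A distributed implementation usually faces two restrictions: only some pairs of servers can be compared, and the reported loads are out of date. *Graphical allocation* [9, 19] models the first restriction, and the *batched setting* [4] models the second.

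Each restriction is mild on its own. The gap is $O(\log n)$ on expanders [19], and it is $O(b/n+\log n)$ for batches of size $n\le b\le n^3$ [11]. The term $b/n$ reflects herd behaviour [16]: a bin that looks light attracts too many balls and overshoots. When all pairs can be compared, a bin far above the others is starved in the next batch, so overshoots do not accumulate.

On a sparse graph, a bin is compared only with its neighbours. A heavy bin with slightly heavier neighbours looks light, and it overshoots again. This suggests the following question.

> *Can the overshoots of successive batches stack on top of each other, and if so, how high?*

**Related Work.** Berenbrink, Czumaj, Englert, Friedetzky and Nagel [4] introduced the batched setting and analyzed $b=n$. Los and Sauerwald [11] treated larger batches and a wider class of processes. They later obtained tight bounds for smaller batches [12] and showed that a tuned $(1+\beta)$-process beats Two-Choice for large ones [13]. Recent work on sequential graphical allocation includes [2, 17].

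To our knowledge, the strongest bounds stated for batches on graphs are those in [11, Theorem 6.3]. For bounded-degree expanders, that theorem gives $O(\frac bn\log n)$ for all $b\ge n$, and it states $O(\frac bn+\log n)$ for $n\le b\le n^3$. The second statement would mean that overshoots never stack. We show that it is false and locate the faulty step in Remark 5.2. The objection does not affect Two-Choice, $(1+\beta)$ or Quantile.

Our analysis uses the *diffusion game* of Duffy, Lidbetter, Messinger and Nowakowski [7], in which every vertex simultaneously sends one chip to each poorer neighbour. Long and Narayanan [10] proved that on a finite graph this game ends in an orbit of period one or two. We use their potential function. Carlotti and Herrman [6] produced large excursions of the game on regular trees, from depth-dependent labels of unbounded range. Our pattern in Section 6 also depends on the depth, but it has to be created by a single batch.

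The order $\log\log n$ is familiar from random height functions on bounded-degree graphs [3, 18]. There the lower bound arises because some ball of polylogarithmic volume happens to carry a cone, and we borrow this idea. Deforming a configuration within the slack of its constraints is also an established technique for random surfaces [15]. Those arguments use an explicit Gibbs measure. We have no such description of the load vector, so we deform the random choices of the process instead.

**Our Results.** All balls have unit weight. We allow any initial loads within $b/n$ of their average, and either random or fixed tie-breaking.

We first observe that, in units of $b/(nd)$ balls, the process is the diffusion game plus small noise. For constant $d$ we deduce a strong form of herd behaviour. On average over a long run, a batch reverses the comparison on all but an $O(\sqrt{n/b})$ fraction of the edges (Theorem 4.1).

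Our main result, Theorem 5.1, shows that overshoots stack on *every* regular graph of constant degree $d\geq 2$. Let $b\ge n\log n$, and consider a run of at least $\frac bn\log n$ batches. After a uniformly random batch of this run, the gap is $\Omega(\frac bn\log\log n)$ with probability $1-(\log n)^{-\Omega(1)}$. This includes the standard model, with empty initial bins and random tie-breaking.

We also determine how high the overshoots can stack in the worst case. Theorem 3.1 bounds the gap in terms of the second eigenvalue. Theorem 6.1 matches this bound on high-girth Ramanujan graphs, where the worst-case gap is of order $b/n$ times the diameter. In particular, the $O(\frac bn\log n)$ bound of [11] is tight for fixed tie-breaking and $b\ge n\log^2n$.

The matching lower bound needs an adversarial tie-breaking order or a small adversarial initial imbalance. For empty initial bins together with random tie-breaking, we do not close the range between $\log\log n$ and $\log n$.

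| Graph | Batch size | Gap | Reference |
|---|---|---|---|
| expander | sequential | $O(\log n)$ | [19] |
| expander, constant $d$ | $b\ge n$ | $O(\frac bn\log n)$ | [11] |
| $\lambda_2\le\lambda$, with $\lambda\in[1/n,1)$ | $b\ge n$ | $O(\frac bn\frac{\log n}{\log(1/\lambda)}+\log n)$ | Thm 3.1 |
| any, constant $d\ge2$ | $b\ge n\log n$ | $\Omega(\frac bn\log\log n)$ at most times | Thm 5.1 |
| Ramanujan, girth $\Omega(\log_dn)$, $5\le d\le n^{o(1)}$ | $b\ge n\log^2n$ | $\Theta(\frac bn\log_dn)$ in the worst case | Cor 6.3 |

*Table 1: Gap bounds for graphical allocation on $d$-regular graphs.*

**Organization.** Section 2 defines the process. Section 3 proves the upper bound. Section 4 shows that most comparisons are reversed by each batch, and Section 5 uses this to prove the general lower bound. Section 6 gives the matching worst-case lower bound. Section 7 lists open problems, and Appendix A collects standard tools.

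## 2 Notation

### 2.1 The Batched Graphical Process

Let $G=(V,E)$ be a simple $d$-regular graph on $n$ vertices. Let $P$ be its adjacency matrix divided by $d$, and let $\lambda_2$ be the second largest eigenvalue of $P$. Logarithms are natural unless a base is shown.

Time is counted in batches, so $x^t$ is the load vector after $t$ batches. We write
$$
B:=\frac bn,\qquad y^t_v:=x^t_v-\frac1n\sum_ux^t_u,\qquad \operatorname{Gap}^t:=\max_vy_v^t .
$$
The history up to time $t$ is $\mathfrak F^t$.

> **Graphical Allocation in Batches**
>
> *Parameters:* a graph $G$, a batch size $b\ge n$ and a tie-breaking rule.
>
> *Iteration:* In batch $t=0,1,2,\dots$, each of $b$ balls independently samples a uniform edge and joins the endpoint that is lighter in $x^t$. The result is $x^{t+1}$.

Under *random* tie-breaking, each ball settles a tie with its own fair coin. Under *fixed* tie-breaking, it joins the endpoint that comes first in a given linear order of $V$.

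**Standing assumption.** The initial vector is deterministic and satisfies $|y^0_v|\le B$ for all $v$. Unless stated otherwise, results hold for every such vector, including $x^0=0$, and for both kinds of tie-breaking.

### 2.2 Relation to the Diffusion Game

For adjacent $u,v$, define $\sigma^t_{uv}=-\sigma^t_{vu}\in\{-1,0,1\}$ so that a ball of batch $t$ that samples $\{u,v\}$ joins $u$ with probability $(1-\sigma^t_{uv})/2$. If there is no tie, then $\sigma^t_{uv}=\operatorname{sgn}(x^t_u-x^t_v)$. With $s^t_v:=\sum_{u\sim v}\sigma^t_{vu}$, a ball joins $v$ with probability
$$
p^t_v=\frac{d-s^t_v}{nd}\le\frac2n .
$$
Give each edge $e=(u,v)$ a reference direction, and put $\sigma_e:=\sigma_{uv}$ and $\nabla_eh:=h_u-h_v$. Then $\langle s^t,h\rangle=\sum_e\sigma^t_e\nabla_eh$ for every $h\in\mathbb R^V$. In particular,
$$
\langle s^t,h\rangle=\sum_e|\nabla_eh|\qquad\text{whenever $h_v$ is a non-decreasing function of $y^t_v$.}\tag{2.1}
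$$
Now set $\mu:=b/(nd)$ and $w^t:=y^t/\mu$. In these units,
$$
w^{t+1}=w^t-s^t+\xi^t,\qquad \xi^t_v:=\frac{x^{t+1}_v-x^t_v-bp^t_v}{\mu},\qquad \mathbf E[\xi^t\mid\mathfrak F^t]=0 .\tag{2.2}
$$
Apart from the treatment of ties, removing $\xi^t$ leaves the diffusion game. Since $s^t$ is an integer vector, *only the noise changes $w^t$ modulo $1$*. We write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer.

## 3 An Upper Bound for Expanders

In this section $d$ is arbitrary and all constants are absolute.

**Theorem 3.1.** *There is a constant $\kappa$ such that the following holds for all sufficiently large $n$. If $\lambda_2\le\lambda$ for some $\lambda\in[1/n,1)$, then for every $b\ge n$ and $t\ge0$,*
$$
\mathbf{Pr}\left[\operatorname{Gap}^t\le\kappa\left(\frac bn\cdot\frac{\log n}{\log(1/\lambda)}+\log n\right)\right]\ge1-n^{-1/2}.
$$

We follow the two-step plan of [11, Section 5]. First, the hyperbolic cosine potential of [19] shows that few bins are more than $O(B)$ above the average. Then a steeper potential controls those bins. The eigenvalue determines how steep the second potential can be.

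The number of balls that a bin receives in one batch is binomial. Using $e^\theta\le1+\theta+\theta^2$ for $|\theta|\le1$, we get
$$
\mathbf E\big[e^{\theta(y_v^{t+1}-y_v^t)}\mid\mathfrak F^t\big]\le\exp\big(\theta B(np^t_v-1)+\theta^2B\,np^t_v\big).\tag{3.1}
$$

### 3.1 Step 1: The Hyperbolic Cosine Potential

Let $\Phi:=(1-\lambda)/2$ and $\Gamma^t(\alpha):=\sum_v\cosh(\alpha y_v^t/B)$.

**Lemma 3.2.** *For $0<\alpha\le\Phi/24$ and every $t\geq 0$,*
$$
\mathbf E[\Gamma^{t+1}(\alpha)\mid\mathfrak F^t]\le\Big(1-\frac{\alpha\Phi}6\Big)\Gamma^t(\alpha)+\frac{\alpha\Phi}3n,
\qquad\text{and}\qquad\mathbf E[\Gamma^t(\alpha)]\le2n .
$$

*Proof.* Put $z_v:=\alpha y^t_v/B$ and $h_v:=\sinh z_v$. For $\theta=\pm\alpha/B$, the right side of (3.1) is at most $1\mp\alpha s^t_v/d+4\alpha^2$. Let $z_*$ be a median of $z$, and let $h_*:=\sinh z_*$. By (2.1) and Lemma A.3(ii),
$$
\mathbf E[\Gamma^{t+1}\mid\mathfrak F^t]\le(1+4\alpha^2)\Gamma^t-\alpha\Phi\sum_v|h_v-h_*| .
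$$

We claim that $\sum_v|h_v-h_*|\ge n|h_*|/2$. By symmetry we may assume $z_*>0$. Since $\sum_vz_v=0$, the negative entries of $z$ have total absolute value at least $nz_*/2$. Each negative entry satisfies
$$
|h_v-h_*|=\sinh|z_v|+h_*\ge|z_v|\,h_*/z_* .
$$
This is immediate if $|z_v|\le z_*$, and otherwise it follows from the convexity of $\sinh$ on $[0,\infty)$. Summing proves the claim.

By the triangle inequality, $3\sum_v|h_v-h_*|\ge\sum_v|h_v|\ge\Gamma^t-n$. Together with $4\alpha\le\Phi/6$, this gives the first statement. The second follows by induction from $\Gamma^0\le2n$. ∎

**Lemma 3.3.** *Let $\lambda<10^{-6}$ and $\Gamma^t:=\Gamma^t(1/200)$. Then $\mathbf{Pr}[\Gamma^t>3n]=O(1/n)$ for every $t\ge0$.*

*Proof.* Let $\alpha:=1/200$, so that Lemma 3.2 applies to both $\alpha$ and $2\alpha$. Put $Z_j:=\Gamma^{j+1}-\mathbf E[\Gamma^{j+1}\mid\mathfrak F^j]$. Iterating the drift inequality gives
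$$
\Gamma^t\le2n+\sum_{j<t}(1-\alpha\Phi/6)^{t-1-j}Z_j .
$$
For two counts $X_u,X_v$ of a multinomial vector, $e^{\theta X_u}$ and $e^{\theta X_v}$ have non-positive covariance. Indeed, with $q=e^\theta-1$ we have $1+(p_u+p_v)q\le(1+p_uq)(1+p_vq)$. Applying this to the two exponential halves of $\Gamma^{j+1}$ yields
$$
\mathbf E[Z_j^2]\le\mathbf E[\Gamma^{j+1}(2\alpha)]\le2n .
$$
The $Z_j$ are orthogonal, so the sum above has variance $O(n)$. Chebyshev's inequality completes the proof. ∎

### 3.2 Step 2: Completing the Proof of Theorem 3.1

Call a bin $v$ *exposed* at time $t$ if $np^t_v>1/2$. A very heavy bin can be exposed, but on a good expander few heavy bins are.

**Lemma 3.4.** *If a set $S=\{v:y^t_v\ge\ell\}$ has at most $n/16$ bins, then at most $16\lambda|S|$ of them are exposed.*

*Proof.* Let $S'\ne\emptyset$ be the set of exposed bins in $S$. A bin $v\in S$ with $d_S(v)$ neighbours in $S$ has $s^t_v\ge d-2d_S(v)$. Hence $d_S(v)>d/4$ for $v\in S'$.

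Put $q:=|S|/|S'|$ and $z:=q\mathbf 1_{S'}+\mathbf 1_S$. Then $\sum_vz_v=2|S|$ and $\|z\|_2^2=(q+3)|S|\le4q|S|$. By Lemma A.3(i),
$$
\frac{|S|}2\le\frac{2q}d\sum_{v\in S'}d_S(v)\le\langle z,Pz\rangle\le4\lambda q|S|+\frac{|S|}4 .
$$
Thus $q\ge1/(16\lambda)$. ∎

*Proof of Theorem 3.1.* Suppose first that $\lambda\ge10^{-6}$. By Lemma 3.2 and Markov's inequality, $\Gamma^t(\Phi/24)\le n^2$ with probability at least $1-2/n$. The gap is then $O(B\log n/(1-\lambda))$. This suffices, because $\log(1/\lambda)\le10^6(1-\lambda)$.

Now let $\lambda<10^{-6}$, and define
$$
\gamma:=\min\Big\{\frac B2,\ \frac14\log\frac1\lambda\Big\}\ge\frac12,\qquad\Lambda^t:=\sum_ve^{\gamma(y^t_v/B-1000)} .
$$
Apply (3.1) with $\theta=\gamma/B\le1/2$. In one batch, each term of $\Lambda$ is multiplied in expectation by at most $e^{2\gamma}\le\lambda^{-1/2}\le\sqrt n$. For a bin that is not exposed, the factor is at most $e^{-\gamma/4}\le e^{-1/8}$.

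Suppose that $\Gamma^t\le3n$. Then at most $3n/\cosh5<n/16$ bins have $y_v^t\ge1000B$. Their terms form a non-negative combination of indicators of level sets. So by Lemma 3.4, exposed bins account for at most a $16\lambda$ fraction of their sum. Every other term is at most $1$. Therefore
$$
\mathbf E[\Lambda^{t+1}\mid\mathfrak F^t]\le\big(e^{-1/8}+16\sqrt\lambda\big)\Lambda^t+n^{3/2}\le0.9\,\Lambda^t+n^{3/2}.\tag{3.2}
$$

Let $t_0:=\max\{0,t-\lceil\log^3n\rceil\}$. For $j\ge t_0$, let $\widehat\Lambda^j$ equal $\Lambda^j$ if $\Gamma^i\le3n$ for all $i\in[t_0,j]$, and $0$ otherwise. If $t_0=0$, then $\widehat\Lambda^{t_0}\le n$. If $t_0>0$, then $\widehat\Lambda^{t_0}\le n(6n)^{200\gamma}=e^{O(\log^2n)}$. In both cases, iterating (3.2) gives $\mathbf E[\widehat\Lambda^t]\le11n^{3/2}$.

By Markov's inequality and Lemma 3.3, $\Lambda^t\le n^3$ with probability $1-O(n^{-1}\log^3n)$. On this event,
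$$
\operatorname{Gap}^t\le1000B+\frac{3B\log n}\gamma\le1000B+6\log n+\frac{12B\log n}{\log(1/\lambda)} .
$$
Since $\log(1/\lambda)\le\log n$, the theorem follows. ∎

## 4 Analysis of the Quadratic Potential

In Sections 4 and 5, the degree $d\ge2$ is fixed, and constants may depend on it. We let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the process.

An edge $e$ *flips* in batch $t$ if $\sigma^t_e\nabla_ew^{t+1}<0$. In that case $\sigma_e^{t+1}=-\sigma^t_e\ne0$.

**Theorem 4.1.** *If $T\ge\mu\ge1$, then the expected number of edges that do not flip in batch $\tau$ is $O(n/\sqrt\mu)$.*

We need moment bounds for the noise. Given $\mathfrak F^t$, the variable $\mu\langle k,\xi^t\rangle$ is a sum of $b$ independent centered terms, for any $k\in\mathbb R^V$. Hence, for $\mu\ge1$,
$$
\mathbf E[\langle k,\xi^t\rangle^2\mid\mathfrak F^t]=\frac1\mu\sum_vk_v^2(d-s^t_v)-\frac b{\mu^2}\langle k,p^t\rangle^2\le\frac{2d\|k\|_2^2}\mu,\tag{4.1}
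$$
$$
\mathbf E[\langle k,\xi^t\rangle^4\mid\mathfrak F^t]=O\big(\|k\|_2^4/\mu^2\big).\tag{4.2}
$$

Define the *dissipation* of edge $e$ in batch $t$ by
$$
D^t_e:=|\nabla_ew^{t+1}|+\sigma^t_e\nabla_ew^{t+1}\ge0 .
$$
If $e$ does not flip, then $D^t_e\ge|\nabla_ew^{t+1}|$.

**Lemma 4.2.** *For every $T'\geq 1$, we have $\sum_{t<T'}\sum_e\mathbf E[D_e^t]\le\frac54d^2n+T'dn/\mu$.*

*Proof.* Consider the potential
$$
\Upsilon^t:=\|w^t\|_2^2-\sum_e|\nabla_ew^t|=\langle w^t,w^t-s^t\rangle ,
$$
where the equality is (2.1). Without noise, this is the potential of [10]. By (2.2),
$$
\mathbf E\big[\|w^{t+1}\|_2^2-\|\xi^t\|_2^2\mid\mathfrak F^t\big]=\|w^t-s^t\|_2^2=\Upsilon^t-\mathbf E[\langle s^t,w^{t+1}\rangle\mid\mathfrak F^t].
$$
It follows that
$$
\mathbf E[\Upsilon^{t+1}-\Upsilon^t]=\mathbf E\|\xi^t\|_2^2-\sum_e\mathbf E[D^t_e].
$$
Now sum over $t$. We have $\mathbf E\|\xi^t\|_2^2\le b/\mu^2=dn/\mu$ and $\Upsilon^0\le d^2n$. Also, $\Upsilon^t\ge\sum_v\big((w^t_v)^2-d|w^t_v|\big)\ge-d^2n/4$ at all times. ∎

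So an edge rarely fails to flip, unless its endpoints are nearly tied. Near-ties are rare because of the noise.

**Lemma 4.3.** *Let $T\ge\mu\ge1$. For every edge $e$ and every $\varepsilon\ge\mu^{-1/2}$, we have $\mathbf{Pr}[\|\nabla_ew^\tau\|_{\mathbb Z}\le\varepsilon]=O(\varepsilon)$.*

*Proof.* Let $e=(u,v)$ and $\zeta:=\nabla_e\xi^t$. Its conditional variance is
$$
\frac b{\mu^2}\big(p^t_u+p^t_v-(p^t_u-p^t_v)^2\big).
$$
This is $\Theta(1/\mu)$, since $p^t_u+p^t_v\ge1/|E|$ and $p^t_u,p^t_v\le2/n\le 2/3$. By (4.2) and Hölder's inequality, $\mathbf E[|\zeta|\mid\mathfrak F^t]\ge4c/\sqrt\mu$ for some constant $c>0$.

Fix $\theta\in\mathbb R$, and let $X_t\in[-\frac12,\frac12)$ be congruent to $\nabla_ew^t-\theta$ modulo $1$. The function $\psi(x):=\|x\|_{\mathbb Z}-\|x\|_{\mathbb Z}^2$ takes values in $[0,\frac14]$. It satisfies $\psi(x)\ge|x|-x^2$ on $\mathbb R$, with equality on $[-1,1]$. As $X_{t+1}\equiv X_t+\zeta$ modulo $1$,
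$$
\mathbf E[\psi(X_{t+1})-\psi(X_t)\mid\mathfrak F^t]\ge\mathbf E\big[|X_t+\zeta|-|X_t|\,\big|\,\mathfrak F^t\big]-O(1/\mu).
$$
The expectation on the right is non-negative by Jensen's inequality. It is at least $2c/\sqrt\mu$ when $|X_t|\le c/\sqrt\mu$. Averaging over $t<T$ gives $\mathbf{Pr}[|X_\tau|\le c/\sqrt\mu]=O(1/\sqrt\mu)$, uniformly in $\theta$. Finally, cover $[-\varepsilon,\varepsilon]$ by $O(\varepsilon\sqrt\mu)$ intervals of length $2c/\sqrt\mu$. ∎

*Proof of Theorem 4.1.* If $e$ does not flip in batch $\tau$, then $D^\tau_e\ge\mu^{-1/2}$ or $\|\nabla_ew^{\tau+1}\|_{\mathbb Z}\le\mu^{-1/2}$. By Lemma 4.2 and Markov's inequality, the first event occurs for $O(n/\sqrt\mu)$ edges in expectation. By Lemma 4.3 the same holds for the second, because $\tau+1$ and $\tau$ are at total variation distance $1/T$. ∎

## 5 A Lower Bound for All Bounded-Degree Graphs

**Theorem 5.1.** *For every $d\ge2$ there is a constant $c=c(d)>0$ such that the following holds for all sufficiently large $n$. Let $G$ be any $d$-regular graph on $n$ vertices, let $b\ge n\log n$, and let $T\ge\frac bn\log n$. For $\tau$ uniform on $\{0,\dots,T-1\}$,*
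$$
\mathbf{Pr}\Big[\operatorname{Gap}^\tau\ge c\cdot\frac bn\cdot\log\log n\Big]\ge1-(\log n)^{-c}.
$$

**Remark 5.2.** For $n\log n\le b\le n^3$, this contradicts the second statement of [11, Theorem 6.3]. The error is in the drop estimate for the potential $\Lambda$ in [11, Section 5.2]. There, a majorization lemma for *linear* functions of $p$ is applied to the factors $(1+(p_i-\frac1n)\gamma+\cdots)^b$, which are far from linear. On a graph, only the prefix sums of $p$ are controlled, and an individual heavy bin can have $p_i=2/n$. The step is valid when $p_i\le(1-\epsilon)/n$ holds for each heavy bin, as it does for Two-Choice, $(1+\beta)$ and Quantile.

The proof of Theorem 5.1 has three steps.

1. Over a suitable window of batches, most edges flip every time. Each such edge has some *slack*: its load difference can be changed slightly without altering any decision.
2. Around most bins, every path of $r=\Theta(\log\log n)$ edges has total slack $\Omega(r)$. So a cone of height $\Omega(r)$ can be added to $w$ without altering any decision.
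3. A small bias in the edge samples builds such a cone during the window. There are so many possible locations that a bias at a random one is statistically undetectable. Hence the unbiased process also has a large gap.

We use the parameters
$$
L:=\log n,\qquad J:=2\big\lceil\mu/\sqrt L\big\rceil,\qquad\eta:=L^{-1/6},\qquad r:=\Big\lfloor\frac{\log_dL}{24}\Big\rfloor .
$$
Thus $\mu\ge L/d$, $T\ge\mu L$, $J=\Theta(\mu/\sqrt L)$ and $d^r\le L^{1/24}$. The *slack* of an edge $e$ is $a_e:=\|\nabla_ew^\tau\|_{\mathbb Z}$.

### 5.1 Step 1: Most Edges Are Calm

Let $M^j:=\sum_{i<j}\xi^{\tau+i}$. An edge $e$ is *calm* if

- (a) $a_e\ge\eta$;
- (b) $|M^j_v|\le\eta/16$ for both endpoints $v$ of $e$ and all $j\le J$;
- (c) $e$ flips in each of the batches $\tau,\dots,\tau+J-1$.

Since $w^{\tau+j}\equiv w^\tau+M^j$ modulo $1$, conditions (a) and (b) imply
$$
|\nabla_ew^{\tau+j}|\ge\tfrac78a_e\qquad\text{for }0\le j\le J.\tag{5.1}
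$$
If all edges at $v$ are calm, then $s_v$ changes sign in every batch of the window. As $J$ is even, this gives
$$
|w_v^{\tau+J}-w^\tau_v|=|M_v^J|\le1 .\tag{5.2}
$$

**Lemma 5.3.** *The expected number of edges that are not calm is $O(\eta n)$.*

*Proof.* Condition (a) fails with probability $O(\eta)$ by Lemma 4.3. Condition (b) fails with probability $O(J/(\mu\eta^2))=O(\eta)$ by (4.1) and Lemma A.1.

If only (c) fails, then (5.1) gives $D_e^{\tau+j}\ge7\eta/8$ for some $j<J$. Lemma 4.2 yields
$$
\sum_{j<J}\sum_e\mathbf E[D_e^{\tau+j}]\le\frac JT\sum_{t<2T}\sum_e\mathbf E[D_e^t]=O(nJ/\mu).
$$
So the expected number of such edges is $O(nJ/(\mu\eta))=O(\eta^2n)$. ∎

### 5.2 Step 2: Most Bins Have Slack Along Every Path

Lemma 4.3 concerns one edge at a time, and it does not exclude long paths of edges with little slack. We therefore show that the fractional parts of $w^\tau$ are locally close to independent and uniform.

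The difficulty is that the variance of the noise depends on the state. But when the edges at $v$ flip, the leading terms $(d-s_v)/\mu$ of two consecutive variances add up to the constant $2d/\mu$.

**Lemma 5.4.** *Let $k\in\mathbb Z^V\setminus\{0\}$. Let $q_k$ be the expected number of edges that meet the support of $k$ and do not flip in batch $\tau$. Then*
$$
\big|\mathbf E\,e^{2\pi\mathrm i\langle k,w^\tau\rangle}\big|=O\big(q_k+\|k\|_1^3/\sqrt L\big).
$$

*Proof.* Let $\chi_t:=e^{2\pi\mathrm i\langle k,w^t\rangle}$. Since $s^t$ is integral, $\chi_{t+1}=\chi_t\,e^{2\pi\mathrm i\langle k,\xi^t\rangle}$. We expand the last factor to second order. By (4.2), the expected remainder is $O(\|k\|_1^3\mu^{-3/2})$. The subtracted term in (4.1) is $O(\|k\|_1^2/(\mu n))$. Hence
$$
\mathbf E[\chi_{t+1}-\chi_t]=-\frac{2\pi^2}\mu\sum_vk_v^2\,\mathbf E[\chi_t(d-s^t_v)]+O\Big(\frac{\|k\|_1^3}{\mu\sqrt L}\Big).
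$$
Averaged over $t<T$, the left side is $O(1/T)=O(1/(\mu L))$. Therefore
$$
d\,\|k\|_2^2\;\mathbf E[\chi_\tau]=\sum_vk_v^2\,\mathbf E[\chi_\tau s_v^\tau]+O\big(\|k\|_1^3/\sqrt L\big).\tag{5.3}
$$

Next, $\mathbf E|\chi_{\tau+1}-\chi_\tau|=O(\|k\|_1/\sqrt L)$ by (4.1). So for $v$ in the support of $k$,
$$
2\,\mathbf E[\chi_\tau s^\tau_v]=\mathbf E[\chi_\tau s^\tau_v+\chi_{\tau+1}s_v^{\tau+1}]+O(1/T)=\mathbf E[\chi_\tau(s^\tau_v+s_v^{\tau+1})]+O\big(\|k\|_1/\sqrt L\big).
$$
The sum $s^\tau_v+s^{\tau+1}_v$ vanishes when all edges at $v$ flip, so the last expectation is $O(q_k)$. Substitute this into (5.3) and divide by $d\|k\|_2^2$. ∎

Let $f(x):=\big(\frac{3+\cos2\pi x}4\big)^K$, where the integer $K=K(d)$ is large enough that $\int_0^1f\le1/(4d)$. Put
$$
H:=\frac{\log2}{\pi K}\cdot r .
$$
A bin $o$ is *loose* if every simple path of $r$ edges starting at $o$ has total slack at least $H$.

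**Lemma 5.5.** *The expected number of bins that are not loose is $O(2^{-r}n)$.*

*Proof.* We have $f(x)=(1-\frac12\sin^2\pi x)^K\ge e^{-\pi K\|x\|_{\mathbb Z}}$. So if a simple path $e_1,\dots,e_r$ from $o$ has total slack below $H$, then $\prod_if(\nabla_{e_i}w^\tau)\ge2^{-r}$.

The function $f$ is a trigonometric polynomial of degree $K$, and its Fourier coefficients are non-negative with sum $1$. Hence the product is a convex combination of the terms
$$
\exp\Big(2\pi\mathrm i\sum_i\ell_i\nabla_{e_i}w^\tau\Big),\qquad\ell\in\{-K,\dots,K\}^r .
$$
The term $\ell=0$ has weight at most $(4d)^{-r}$. Since a path has no cycle, every other term equals $e^{2\pi\mathrm i\langle k,w^\tau\rangle}$ for some $k\ne0$. This $k$ is supported on the path and has $\|k\|_1\le2Kr$.

Let $q(o)$ be the expected number of edges that have an endpoint within distance $r$ of $o$ and do not flip in batch $\tau$. There are at most $d^r$ paths from $o$. By Markov's inequality and Lemma 5.4,
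$$
\mathbf{Pr}[o\text{ is not loose}]\le(2d)^r\Big((4d)^{-r}+O\big(q(o)+r^3/\sqrt L\big)\Big).
$$
Theorem 4.1 gives $\sum_oq(o)=O(d^rn/\sqrt L)$. Summing over $o$, we obtain $2^{-r}n+O(d^{3r}n/\sqrt L)=O(2^{-r}n)$. ∎

For a loose bin $o$, let $\rho(o,v)$ be the shortest-path distance from $o$ to $v$ with edge lengths $a_e$. Define the *cone*
$$
g_o(v):=\tfrac12\max\{H-\rho(o,v),0\}.
$$
It vanishes at graph distance $r$ or more from $o$, and it satisfies
$$
0\le g_o\le g_o(o)=H/2,\qquad|\nabla_eg_o|\le a_e/2\quad\text{for every edge }e.
$$

### 5.3 Step 3: Completing the Proof of Theorem 5.1

Let $\mathcal S$ be the event that $\max_vw_v^{\tau+J}\le H/5$. We will show that
$$
\mathbf{Pr}[\mathcal S]=O(2^{-r}).\tag{5.4}
$$
This proves the theorem. Indeed, $\mu H/5=\Omega(B\log\log n)$ and $2^{-r}=L^{-\Omega(1)}$, while $\tau+J$ and $\tau$ are at total variation distance $J/T=O(L^{-3/2})$.

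**Finding many locations.** A *candidate* is a loose bin $o$ with $w^\tau_o\ge-H/4$. Let $\mathcal A$ be the event that there are at least $n/4$ candidates.

The entries of $w^{\tau+J}$ sum to zero. So on $\mathcal S$, at least $n/2$ bins have $w_v^{\tau+J}\ge-H/5$. By (5.2), such a bin is a candidate if it is loose and all its edges are calm. Lemmas 5.3 and 5.5 and Markov's inequality give
$$
\mathbf{Pr}[\mathcal S\setminus\mathcal A]=O(\eta+2^{-r}).\tag{5.5}
$$

From now on we condition on $\tau$ and on a history up to time $\tau$ for which $\mathcal A$ holds. We write $\mathbf{Pr}'$ and $\mathbf E'$ for the conditional law and expectation.

Let $N:=\lfloor n/(12d^{2r+1})\rfloor$. Greedily select $3N$ candidates at pairwise distance more than $2r$, and divide them into $N$ triples. The *region* of a triple is the set of edges with an endpoint within distance $r-1$ of one of its three bins. The regions are pairwise disjoint, and no edge meets the supports of two selected cones.

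**Defining the bias.** The *scheduled recipient* of an edge in batch $\tau+j$ is its lighter endpoint at time $\tau$ if $j$ is even, and its other endpoint if $j$ is odd. Ties at time $\tau$ are resolved arbitrarily. During the window, every ball that samples a calm edge joins its scheduled recipient.

For each bin $v$, fix an incident edge $e(v)$. Let $\operatorname{par}(v)\in\{0,1\}$ be the parity of those $j$ for which $v$ is the scheduled recipient of $e(v)$.

Every batch has exactly $b$ balls, so the bias must sum to zero within each parity. This is why we use triples. For a triple $o_1,o_2,o_3$, the three vectors
$$
\Big(\sum_{\operatorname{par}(v)=0}g_{o_l}(v),\ \sum_{\operatorname{par}(v)=1}g_{o_l}(v)\Big)\in\mathbb R^2,\qquad l=1,2,3,
$$
are linearly dependent. Scale a dependence so that a coefficient of largest absolute value equals $1$. The corresponding combination $g$ of the three cones has these properties:

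- $g$ sums to zero over the bins of each parity;
- $g(o)=H/2$ for one candidate $o$ of the triple;
- $|\nabla_eg|\le a_e/2$ for every edge $e$;
- $|g|\le r$, and $g$ is supported on at most $3d^r$ bins.

For $0\le j<J$, put $\theta^j_e:=g(v)/J$ if $e=e(v)$ and $j\equiv\operatorname{par}(v)\pmod 2$, and put $\theta^j_e:=0$ otherwise. This is well defined, because an edge has one scheduled recipient per batch. We have $\sum_e\theta^j_e=0$ and $|\theta^j_e|<1$.

In the *biased process* of the triple, each ball of batch $\tau+j$ samples edge $e$ with probability $(1+\theta^j_e)/|E|$, and then follows the usual rule. Let $\mathbf Q_i$ be the law of this process for the $i$-th triple.

**Lemma 5.6.** *We have $\mathbf{Pr}'[\mathcal S]\le\frac1N\sum_i\mathbf Q_i[\mathcal S]+n^{-1/3}$.*

*Proof.* We use the standard second-moment bound for a mixture of likelihood ratios. The density $Z_i$ of $\mathbf Q_i$ with respect to $\mathbf{Pr}'$ is the product of $1+\theta^j_e$ over all edge samples in the window. Under $\mathbf{Pr}'$, these samples are independent and uniform.

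The biases of different triples have zero sums and disjoint supports. Hence $\mathbf E'[Z_iZ_{i'}]=1$ for $i\ne i'$. Moreover, since $b/|E|=2\mu$,
$$
\mathbf E'[Z_i^2]\le\exp\Big(2\mu\sum_{j<J}\sum_e(\theta_e^j)^2\Big)=\exp\Big(\frac{\mu\|g\|_2^2}J\Big)\le\exp\big(3r^2d^r\sqrt L\big)=n^{o(1)} .
$$
So $\frac1N\sum_iZ_i$ has mean $1$ and variance at most $n^{o(1)}/N=n^{-1+o(1)}$. The lemma follows from the Cauchy–Schwarz inequality. ∎

**Lemma 5.7.** *We have $\mathbf Q_i[\mathcal S]\le\mathbf{Pr}'[\text{some edge of region $i$ is not calm}]+O(L^{-1/2})$.*

*Proof.* Couple the biased process $\widetilde w$ with $w$ as follows. Independently for each ball, use a maximal coupling of the two edge samples and the same tie-breaking coin. If the two samples differ, then both lie in the support of $\theta^j$.

Let $\mu\Delta^j_v$ be the number of biased samples in the first $j$ batches of the window whose scheduled recipient is $v$, minus the same number for the unbiased samples. If $g(v)=0$, then $\Delta_v^j=0$. Otherwise $\Delta^j_v$ is a sum of independent terms. Each batch of parity $\operatorname{par}(v)$ contributes mean $2g(v)/J$ and variance at most $2|g(v)|/(\mu J)$. The other batches contribute nothing.

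Thus $\mathbf E'[\Delta^j_v]$ is within $r/J\le\eta/16$ of $\frac jJg(v)$, and the total variance is at most $r/\mu$. By Lemma A.1 and a union bound,
$$
\Big|\Delta^j_v-\frac jJ\,g(v)\Big|\le\frac\eta8\qquad\text{for all }v\text{ and all }j\le J,\tag{5.6}
$$
except with probability $O(rd^r/(\mu\eta^2))=O(L^{-1/2})$.

Suppose that (5.6) holds, and that every edge of the region is calm in the unbiased process. We show by induction on $j$ that
$$
\widetilde w^{\tau+j}=w^{\tau+j}+\Delta^j .
$$
This is clear for $j=0$. Assume it for some $j<J$. For an edge outside the region, $\Delta^j$ vanishes at both endpoints. For an edge $e$ in the region, (5.6) and (5.1) give
$$
|\nabla_e\Delta^j|\le\frac{a_e}2+\frac\eta4\le\frac34a_e<|\nabla_ew^{\tau+j}| .
$$
Hence the two processes make the same comparison on *every* edge of $G$. A ball whose two samples agree joins the same bin in both. A ball whose samples differ has both samples in the region, so in each process it joins the scheduled recipient of its sample. This completes the induction.

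At the candidate $o$ with $g(o)=H/2$, (5.2) and (5.6) now give
$$
\widetilde w_o^{\tau+J}\ge-\frac H4-1+\frac H2-1>\frac H5
$$
for large $n$. So $\mathcal S$ fails in the biased process. ∎

The regions are disjoint. Combining Lemmas 5.6 and 5.7 and removing the conditioning, we get from Lemma 5.3 that
$$
\mathbf{Pr}[\mathcal S\cap\mathcal A]\le\frac{\mathbf E[\text{number of edges that are not calm}]}N+O(L^{-1/2})=O(\eta d^{2r})=O(L^{-1/12}).
$$
Together with (5.5) and $2^{-r}\ge L^{-1/24}$, this proves (5.4), and hence Theorem 5.1. ∎

## 6 A Matching Lower Bound for High Girth

In Section 5 the cone was built slowly by the noise. We now show that the deterministic part of (2.2) can build a taller one, gaining $\Omega(b/n)$ per batch on average. In this section $d$ may grow with $n$.

**Theorem 6.1.** *Let $d\ge5$ and $R\ge2$ be integers. Let $G$ be $d$-regular with girth greater than $2R$, and let $b\ge400R^2n\log d$. Then*
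$$
\mathbf{Pr}\Big[\operatorname{Gap}^{\lfloor R/2\rfloor}\ge\Big(\frac R{10}-4\Big)\frac bn\Big]\ge1-d^{-R}
$$
*in each of the following situations:*

*(i) the bins start empty, and ties are broken by a suitable fixed order;*

*(ii) the bins start with suitable loads in $\{0,\dots,2R\}$, and either tie-breaking rule is used.*

In a rooted regular tree, a vertex at depth $j\geq 1$ has $d-1$ neighbours at depth $j+1$ and one at depth $j-1$. If the loads depend only on the depth, the diffusion game becomes
$$
z^{t+1}_j=z^t_j+(d-1)\operatorname{sgn}(z^t_{j+1}-z^t_j)+\operatorname{sgn}(z^t_{j-1}-z^t_j).\tag{6.1}
$$

**Lemma 6.2.** *For $d\ge5$, there is a solution $(z_j^t)_{j\in\mathbb Z,\,t\ge1}$ of (6.1) such that, for all $j$ and $t$:*

*(a) $|z^1_j|\le d-2$ and $z^1_j\equiv d\pmod2$;*

*(b) $|z^t_{j+1}-z^t_j|\ge2d/7$;*

*(c) $z^t_j\ge(d-2)t/3-3d$.*

*Proof.* Let $\delta:=2\lfloor(d-2)/3\rfloor$. For $d\ge5$ we have $2d/7\le\delta\le\frac23(d-2)\le d-3$.

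Call $j$ *low*, *middle* or *high* at time $t$ if $j+t\equiv0$, $1$ or $2\pmod3$, respectively. At time $1$, give these three classes the values $d-4-2\delta$, $d-2-\delta$ and $d-2$. This satisfies (a).

Suppose that at time $t$ the three values are ordered as their names suggest. Then a low value gains $d$ and becomes middle. A middle value gains $d-2$ and becomes high. A high value loses $d$ and becomes low. So the pair $(u,v):=(\text{high}-\text{middle},\ \text{middle}-\text{low})$ is mapped to $(v-2,\,2d-u-v)$. Its orbit is
$$
(\delta,\ \delta+2)\mapsto(\delta,\ 2d-2\delta-2)\mapsto(2d-2\delta-4,\ \delta+2)\mapsto(\delta,\ \delta+2).
$$
All entries are at least $\delta$, because $3\delta\le2d-4$. Hence the order persists, and (b) holds. Every value gains $d-2$ over three consecutive steps and loses at most $d$ over fewer steps, which gives (c). ∎

*Proof of Theorem 6.1.* Fix a root in $G$. By the girth assumption, the edges with an endpoint at depth at most $R-1$ form a tree.

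We first choose signs $\sigma^0_e\in\{-1,1\}$ on this tree so that $-s^0_v=z^1_j$ for every $v$ at depth $j\in[1,R-1]$. Choose the signs at the root arbitrarily, and work downwards. Whatever the sign of the edge from $v$ to its parent, Lemma 6.2(a) ensures that the $d-1$ edges to its children can be signed to give the required sum.

Every orientation of a tree is acyclic. So in situation (i), some linear order of $V$ induces these signs. In situation (ii), give the root $R$ balls, and give each child in the tree one ball more or one ball fewer than its parent, as its sign requires. All other bins start empty. In both situations $|w^0_v|\le2R/\mu\le d/200$.

Let $\varepsilon^t_v:=w_v^0+\sum_{i<t}\xi^i_v$. Revealed ball by ball, $\mu\sum_{i<t}\xi^i_v$ is a martingale with increments bounded by $1$. Its conditional variances over $\lfloor R/2\rfloor$ batches sum to at most $RB$. By Lemma A.2, it reaches $B/8$ in absolute value with probability at most $2e^{-B/(134R)}\le2d^{-2.9R}$.

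There are at most $d^R$ bins at depth less than $R$. So with probability at least $1-d^{-R}$, all of them satisfy
$$
|\varepsilon^t_v|\le\frac d{200}+\frac d8<\frac d7\qquad\text{for all }t\le R/2 .
$$

On this event, we claim that $w^t_v=z^t_j+\varepsilon^t_v$ whenever $v$ has depth $j$ and $1\le t\le j\le R-t$. For $t=1$, this is the choice of $\sigma^0$. Suppose it holds at time $t$ for $v$ and all its neighbours. By Lemma 6.2(b), the errors change none of the comparisons at $v$. So (2.2) and (6.1) give the claim for $v$ at time $t+1$.

Finally, take $t=j=\lfloor R/2\rfloor$. By Lemma 6.2(c),
$$
\frac{y^t_v}B=\frac{w^t_v}d\ge\frac{d-2}{3d}\,t-3-\frac17\ge\frac R{10}-4 .\qquad∎
$$

**Corollary 6.3.** *Fix $c\in(0,1]$. Consider $d$-regular graphs with $5\le d\le n^{o(1)}$, $\lambda_2\le d^{-c}$ and girth at least $c\log_dn$, and let $b\ge n\log^2n$. At any given time, the gap is $O(\frac bn\log_dn)$ w.h.p. In each situation of Theorem 6.1, there is a time at which it is $\Omega(\frac bn\log_dn)$ w.h.p.*

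*Proof.* For the upper bound, apply Theorem 3.1 with $\lambda=d^{-c}$. For the lower bound, apply Theorem 6.1 with $R=\lfloor\min\{c/3,1/20\}\cdot\log_dn\rfloor$. Then $R\to\infty$, $400R^2\log d\le\log^2n$ and $d^{-R}=n^{-\Omega(1)}$. ∎

The Ramanujan graphs of Lubotzky, Phillips and Sarnak [14] have $\lambda_2\le2\sqrt{d-1}/d$ and girth $\Omega(\log_dn)$, so the corollary applies to them in this range of degrees.

## 7 Conclusions

Outdated information and a sparse comparison graph reinforce each other. For $b\ge n\log n$, no regular graph of constant degree $d\ge2$ keeps the gap at $O(b/n)$. For $b\ge n\log^2n$, the worst-case gap on the expanders of Corollary 6.3 is of order $b/n$ times the diameter. The additive bound $O(b/n+\log n)$ is recovered when $\lambda_2\le n^{-\Omega(1)}$.

The main open problem is the long-run gap on bounded-degree expanders, with empty initial bins and random tie-breaking. For $b\ge n\log n$, our results place it between $\frac bn\log\log n$ and $\frac bn\log n$. The analogy with random Lipschitz functions [18] suggests that the lower bound is the truth on random regular graphs. A proof would have to show that patterns like the one in Lemma 6.2 are unlikely to form.

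It would also be interesting to prove Theorem 5.1 at every sufficiently late time, and to extend Corollary 6.3 to $d\in\{3,4\}$ and to batches of size below $n\log^2n$.

## A Tools

**Lemma A.1 (Kolmogorov–Doob).** *If $(M_j)_{j\le J}$ is a square-integrable martingale with $M_0=0$, then $\mathbf{Pr}[\max_j|M_j|\ge x]\le\mathbf E[M_J^2]/x^2$ for every $x>0$.*

**Lemma A.2 (Freedman [8]).** *Let $(M_j)_{j\le J}$ be a martingale with $M_0=0$. Suppose that its increments are at most $1$ in absolute value, and that their conditional variances sum to at most $\nu$. Then for every $x>0$,*
$$
\mathbf{Pr}\Big[\max_j|M_j|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2\nu+2x/3}\Big).
$$

**Lemma A.3.** *Suppose that $\lambda_2\le\lambda$ for some $\lambda\in[0,1)$.*

*(i) For every $z\in\mathbb R^V$, we have $\langle z,Pz\rangle\le\lambda\|z\|_2^2+\frac{1-\lambda}n\big(\sum_vz_v\big)^2$.*

*(ii) If $h_*$ is a median of $h\in\mathbb R^V$, then $\sum_e|\nabla_eh|\ge\frac{1-\lambda}2\,d\sum_v|h_v-h_*|$.*

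*Proof.* For (i), split $z$ into its constant part and its orthogonal part. Taking $z=\mathbf 1_S$ shows that at least $\frac{1-\lambda}2d|S|$ edges leave any set $S$ with $|S|\le n/2$. For (ii), integrate this bound over the sets $\{h>\ell\}$ for $\ell>h_*$ and the sets $\{h<\ell\}$ for $\ell<h_*$. ∎
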